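\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\test}{\mathrm{test}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Robust Leverage Score Sampling and\\ Tight Width Bounds for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Shen, Song, Wang and Yu (2020) proved that an $\ell_2$ regularized two-layer ReLU network of width $m=\wt O(n^4d/\Lambda_0^4)$ reproduces neural tangent kernel ridge regression on $n$ points in $\R^d$ to constant accuracy. Here $\Lambda_0$ is the least eigenvalue of the kernel matrix, and the regularization parameter must satisfy $\lambda\le\wt O(m^{-1/2})$. Their bound is the same for Gaussian and for leverage score initialization, which left open whether leverage scores help in training.

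We lower both widths, for arbitrary data, and show that suitably enlarged leverage scores do help.
\begin{itemize}
\item With Gaussian initialization, width $\wt O(\min\{n^2/\Lambda_0^4,\,(n/\lambda)^4\})$ gives any constant root mean square accuracy. The parameter $\lambda$ need not vanish with $m$, and $\Lambda_0$ may be zero.
\item With \emph{robust} leverage score initialization, width $\wt O(\min\{n^2/\Lambda_0^3,\,s_\lambda(n/\lambda)^3\})$ suffices, where $s_\lambda$ is the statistical dimension.
\item Each of these four bounds is attained on explicit data, up to logarithmic and $n^{o(1)}$ factors.
\end{itemize}
The method also lowers the worst-case width for linear convergence of gradient descent from $n^4/\Lambda_0^4$ to $\wt O(n^2/\Lambda_0^4)$, and from $n^2/\Lambda_0^2$ to $\wt O(n/\Lambda_0^2)$ in the unnormalized model with coupled initialization.
\end{abstract}

\section{Introduction}

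Kernel ridge regression (KRR) with kernel matrix $H\in\R^{n\times n}$, labels $Y$ and parameter $\lambda$ predicts $u^*=H(H+\lambda I)^{-1}Y$ on the training data. Avron et al.~\cite{akmmvz17} showed that $\wt O(n/\lambda)$ ordinary random Fourier features approximate $H+\lambda I$ spectrally. They also showed that sampling by leverage scores replaces $n/\lambda$ with the statistical dimension $s_\lambda=\tr[(H+\lambda I)^{-1}H]$.

Lee, Shen, Song, Wang and Yu \cite{lsswy20} extended this to vector-valued features, so that each neuron of a two-layer network becomes a random feature of the neural tangent kernel (NTK). They then proved that regularized training of such a network is equivalent to KRR. Three questions remained. First, the widths are large: $n^4d/(\Lambda_0^4\epsilon)$ for training predictions and $n^{10}d/(\Lambda_0^{10}\epsilon^6)$ for test predictions. Second, the condition $\lambda\le\wt O(m^{-1/2})$ forces $\lambda\ll\Lambda_0$, so the ridge solution almost interpolates. Third, leverage scores gave no gain. As the remark closing their Appendix D explains, the width is dictated by the drift of the kernel during training, and their sampling only improves the kernel at initialization.

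This paper addresses all three questions in the same network model. Table~\ref{tab:main} gives the comparison. The contributions are the following.
\begin{itemize}
\item We define a leverage score whose kernel approximation survives adversarial movement of the neurons (Theorem~\ref{thm:kernel}).
\item We prove the equivalence with KRR at smaller widths, for training and test predictions and for every $\lambda\le n/2$ (Theorems~\ref{thm:gauss} and~\ref{thm:lev}).
\item We prove matching lower bounds for training predictions. They separate the two initializations by a polynomial factor (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Worst-case widths, without logarithmic factors. Training accuracy is constant.}\label{tab:main}
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Task and initialization} & {\bf Earlier} & {\bf Upper bound here} & {\bf Lower bound here}\\ \hline
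Training, Gaussian & $n^4d/\Lambda_0^4$ \cite{lsswy20} & $n^2/\Lambda_0^4$ & $n^{2-o(1)}/\Lambda_0^4$\\
Training, leverage & $n^4d/\Lambda_0^4$ \cite{lsswy20} & $n^2/\Lambda_0^3$ & $n^{2-o(1)}/\Lambda_0^3$\\ \hline
Training, any $\Lambda_0\ge0$, Gaussian & & $(n/\lambda)^4$ & $(n/\lambda)^4$\\
Training, any $\Lambda_0\ge0$, leverage & & $s_\lambda(n/\lambda)^3$ & $(n/\lambda)^3$, with $s_\lambda\le2$\\ \hline
Test, Gaussian & $n^{10}d/(\Lambda_0^{10}\epsilon^6)$ \cite{lsswy20} & $n^5/(\Lambda_0^7\epsilon^6)$ & \\
Test, leverage & & $n^5/(\Lambda_0^6\epsilon^6)$ & \\ \hline
Gradient descent, Gaussian & $n^4/\Lambda_0^4$ \cite{sy19,os20} & $n^2/\Lambda_0^4$ & \\
Gradient descent, coupled & $n^2/\Lambda_0^2$ \cite{mosw22} & $n/\Lambda_0^2$ & \\ \hline
\end{tabular}
\end{table}

\section{Related work}

\paragraph{Leverage scores}
Ridge leverage functions for random features appear in \cite{b17,akmmvz17}. The trace form for vector-valued features, and the reweighted network used below, are from \cite{lsswy20}. The sampling theorems of \cite{akmmvz17,lsswy20} allow any overestimate of the leverage function. Our density is such an overestimate, with at most six times the total mass.

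\paragraph{Kernel methods}
The NTK is due to \cite{jgh18}. A finite-width equivalence at test points, using a small output multiplier, was proved in \cite{adhlsw19}, and the role of the scale of initialization is studied in \cite{cob19}. Statistical comparisons of networks with kernel estimators include \cite{hwlc21,ks22,nm23}. For ReLU and random data, \cite{ks22} controls the prediction gap at a width of degree eight in $n/d$. For models with a Lipschitz Jacobian, which excludes ReLU networks, tight conditions for the NTK approximation are given in \cite{bl23}. We handle weight decay through homogeneity, an idea used at infinite width in \cite{lg20}.

\paragraph{Convergence of neural networks}
For arbitrary data and $\lambda=0$, width $n^6/\Lambda_0^4$ was obtained in \cite{dzps19} and $n^4/\Lambda_0^4$ in \cite{sy19}. The quadratic bound of \cite{sy19} needs nearly orthogonal data. Oymak and Soltanolkotabi \cite{os20} obtain $n\|X\|^6/\Lambda_0^4$, where $X$ is the data matrix. This is $n^4/\Lambda_0^4$ in the worst case, although it is smaller than our Gaussian bound when $\|X\|^2<n^{1/3}$. Munteanu et al.~\cite{mosw22} reach $n^2/\Lambda_0^2$ by coupling the neurons in pairs and dropping the factor $m^{-1/2}$. Near-linear widths are known under other assumptions on the data, the scaling or the trained layers \cite{n21,r22}. The lower bounds of \cite{jt20,mosw22} concern the existence of a separating predictor, whereas ours concern the training trajectory. We use both the per-neuron movement bound of \cite{dzps19} and the Frobenius movement bound of \cite{os20}. The new step is an estimate of the Jacobian that exploits the two at once.

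\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. Weight matrices carry the Frobenius inner product. Let $\sigma(t)=\max\{t,0\}$, and let $p$ be the density of $\mathcal N(0,I_d)$. The letters $C$ and $c$ denote large and small absolute constants that may change between occurrences. The notation $\wt O(\cdot)$ hides a fixed polynomial in $\ell=\ln(4n^2/(\epsilon\delta\mu))$, with $\mu$ defined below.

\section{Main results}

Throughout, the inputs $x_1,\dots,x_n$ and $x_\test$ are unit vectors in $\R^d$, and $Y\in[-1,1]^n$. Let $\Phi(w)\in\R^{n\times d}$ have rows $\one[w^\top x_i\ge0]\,x_i^\top$. The NTK matrix and the test kernel vector are
\[
H=\E_{p}[\Phi(w)\Phi(w)^\top],\qquad \K=\E_p\big[\one[w^\top x_\test\ge0]\,\Phi(w)x_\test\big].
\]
Fix $\lambda\in[0,n/2]$ and put
\[
\Lambda_0=\lambda_{\min}(H),\qquad A=H+\lambda I,\qquad \mu=\Lambda_0+\lambda,\qquad \gamma=\max\{\Lambda_0,\mu/n\}.
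\]
Our only spectral assumption is $\mu>0$. The KRR predictions are $u^*=HA^{-1}Y$ and $u^*_\test=\K^\top A^{-1}Y$.

\subsection{Kernel approximation with robust leverage score sampling}

\begin{definition}[Robust leverage function]\label{def:tau}
Let $N(w)=|\{i:|w^\top x_i|\le\gamma\}|$, and define
\[
\tau(w)=\tr[\Phi(w)^\top A^{-1}\Phi(w)]+\frac{N(w)}{\mu},\qquad
q_*(w)=\frac{p(w)}2\Big(1+\frac{\tau(w)}{\E_p\tau}\Big).
\]
For $S\ge2$, a density $q$ is \emph{$S$-admissible} if $q\ge p/2$ and $p\tau\le Sq$.
\end{definition}

The first term of $\tau$ is the score of \cite{lsswy20}. The second charges a neuron for each activation that a small movement could flip. By Lemma~\ref{lem:mass}, $p$ is admissible with $S=2n/\mu$, and $q_*$ is admissible with $S=6s_\lambda$.

\begin{definition}[Perturbed random features]\label{def:pattern}
Draw $g_1,\dots,g_m$ independently from an $S$-admissible density $q$. Let $\omega_r=\sqrt{p(g_r)/q(g_r)}$ and $a_r\in\{\pm1\}$. A \emph{pattern} $P\in[0,1]^{n\times m}$ defines a linear map on matrices $V=[v_1,\dots,v_m]\in\R^{d\times m}$ by
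\[
(J_PV)_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\omega_rP_{ir}\,x_i^\top v_r .
\]
Write $J_0$ for the map of the pattern $\one[g_r^\top x_i\ge0]$. A pattern $P$ is \emph{$\beta$-feasible} if there are radii $\rho_r\ge0$ with
\begin{equation}\label{eq:radii}
\max_r\rho_r\le\beta\gamma,\qquad \Big(\sum_r\rho_r^2\Big)^{1/2}\le\beta\gamma\sqrt{m/S},
\end{equation}
such that $P_{ir}=\one[g_r^\top x_i\ge0]$ whenever $|g_r^\top x_i|>\rho_r$.
\end{definition}

\begin{theorem}[Kernel approximation under movement]\label{thm:kernel}
Let $\delta\in(0,1/10)$, $L=\ln(4nS/\delta)$ and $0<\beta\le cL^{-4}$. If $m\ge CL^2S/\beta^2$, then with probability at least $1-\delta$ all $\beta$-feasible patterns $P,P'$ satisfy
\[
\|J_P-J_0\|\le C\sqrt{\mu\beta},\qquad
\big\|A^{-1/2}(J_PJ_{P'}^\top-H)A^{-1/2}\big\|\le C\sqrt\beta\le\tfrac14 .
\]
\end{theorem}

For the NTK, Theorem 3.3 of \cite{lsswy20} treats the single pattern with all radii zero.

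\subsection{Application to regularized neural network training}

\begin{definition}[Regularized training]\label{def:train}
Let $g_r,\omega_r$ be as above, let the $a_r$ be independent uniform signs, and let $\kappa\in(0,1]$. The network is
\[
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\omega_r\sigma(w_r^\top x),\qquad w_r(0)=\kappa g_r .
\]
Write $u(t)=(f(W(t),x_i))_{i\le n}$ and $u_\test(t)=f(W(t),x_\test)$. A \emph{gradient flow} for the loss $\frac12\|Y-u\|^2+\frac\lambda2\|W\|_F^2$ is a locally absolutely continuous curve with
\[
\dot W=J_{P(t)}^\top(Y-u)-\lambda W\quad\text{for almost every }t.
\]
Here $P(t)$ is a measurable pattern, with $P_{ir}(t)=1$ if $w_r(t)^\top x_i>0$ and $P_{ir}(t)=0$ if $w_r(t)^\top x_i<0$.
\end{definition}

This differential inclusion is upper semicontinuous, with compact convex values and linear growth, so it has global solutions \cite{ac84}. All statements below hold for every solution. The choice $q=p$, $\kappa=1$ is the standard network. In \cite{lsswy20} the factor $\kappa$ multiplies the output instead. Their variables $(W',\lambda',t')$ correspond to ours through $W=\kappa W'$, $\lambda=\lambda'/\kappa^2$ and $t=\kappa^2t'$.

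\subsubsection{Equivalence I, Gaussian initialization}

\begin{theorem}[Improvement of Theorems 3.6 and 3.7 in \cite{lsswy20}]\label{thm:gauss}
Let $q=p$ and $\epsilon,\delta\in(0,1/10)$. Put
\[
m_0=\frac{n^2}{\Lambda_0^4},\qquad m_1=\frac{n^2}{\mu^2\gamma^2}\le\min\Big\{m_0,\frac{n^4}{\lambda^4}\Big\}.
\]
For each item below there is a deterministic time $T=\wt O(1/\mu)$ at which the conclusion holds with probability at least $1-\delta$.
\begin{enumerate}
\item Let $\kappa=1$, $\Lambda_0>0$ and $\lambda\le\wt O(m^{-1/2})$. If
$m\ge\wt O\big(m_0+\min\{\frac{n}{\Lambda_0^2\epsilon^2},\frac{n^{5/2}}{\Lambda_0^3\epsilon}\}\big)$, then $\|u(T)-u^*\|\le\epsilon$.
\item Let $\kappa=1$. If $m\ge\wt O(m_1/\epsilon^6)$, then $\|u(T)-u^*\|\le\epsilon\sqrt n$.
\item Let $\kappa=e^{-\Lambda_0T}$. If $m\ge\wt O(m_1n^3/(\mu^3\epsilon^6))$, then $|u_\test(T)-u^*_\test|\le\epsilon$.
\end{enumerate}
\end{theorem}

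Item 1 is the setting of \cite{lsswy20}. Its width is below $n^4d/(\Lambda_0^4\epsilon)$ for all parameters, up to logarithms, and is $\wt O(m_0)$ whenever $\epsilon\ge n^{-1/2}$. Items 2 and 3 hold for every $\lambda\in[0,n/2]$.

\subsubsection{Equivalence II, robust leverage score initialization}

\begin{theorem}[Improvement of Theorem 3.9 in \cite{lsswy20}]\label{thm:lev}
For $q=q_*$, all three items of Theorem~\ref{thm:gauss} hold with
\[
m_0=\frac{n^2}{\Lambda_0^3},\qquad m_1=\frac{s_\lambda n}{\mu\gamma^2}\le\min\Big\{m_0,\frac{s_\lambda n^3}{\lambda^3}\Big\}.
\]
\end{theorem}

One factor $n/\mu$ is thus replaced by $s_\lambda$, which is the gain known for fixed random features. The theorem concerns the enlarged density $q_*$. We do not claim it for the unmodified density of \cite{lsswy20}.

\subsubsection{Lower bounds}

We say that training \emph{fails at time $t$} if $\|u(t)-u^*\|\ge\sqrt n/25$.

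\begin{theorem}[The widths are tight]\label{thm:lower}
Let $\kappa\in(0,1]$ be arbitrary.
\begin{enumerate}
\item Let $n=2^{D^2}$ with $D$ a large integer, and let $0<\theta\le n^{-3}$. There are $n$ points in $\R^{D+1}$, with labels $\pm1$ and $\theta n^{-o(1)}\le\Lambda_0\le\theta$, that have the following property. Let $0\le\lambda\le\Lambda_0$, and suppose that
\[
q=p\text{ and }m\le n^{2-o(1)}/\Lambda_0^4,\qquad\text{or}\qquad q=q_*\text{ and }m\le n^{2-o(1)}/\Lambda_0^3 .
\]
Then, with probability at least $0.9$, training fails at all $t\le\Lambda_0^{-3/2}$. The $o(1)$ terms are $O(\ln D/D)$, uniformly in $\theta$.
\item Let $n$ be even and $0<\lambda\le cn$. There are $n$ points in $\R^2$ (with repetitions), with labels $\pm1$ and $s_\lambda\le2$, that have the following property. Suppose that
\[
q=p\text{ and }m\le c(n/\lambda)^4,\qquad\text{or}\qquad q=q_*\text{ and }m\le c(n/\lambda)^3 .
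\]
Then, with probability at least $0.9$, training fails at all $t\ge0$.
\end{enumerate}
\end{theorem}

Compare this with Theorem~\ref{thm:lev}. On these instances Gaussian initialization needs a width larger than robust leverage initialization does, by a factor $\Lambda_0^{-1+o(1)}$ in item 1 and by a factor $n/\lambda$, up to logarithms, in item 2.

\section{Overview of techniques}

\paragraph{Almost orthogonality of activation flips}
A neuron $g$ that moves by $\rho$ can flip on $x_i$ only if $|g^\top x_i|\le\rho$. Counting flips separately for each data point gives $\|J_P-J_0\|^2\lesssim n\rho$, and this factor $n$ leads to width $n^4$. We instead split the indicator of $[-\rho,\rho]$ into a polynomial on $[-\gamma,\gamma]$ and a remainder with $O(\log n)$ vanishing moments. This is a standard device of harmonic analysis. The remainders attached to well separated points are almost uncorrelated, so together they contribute only $\mu\max_r\rho_r/\gamma$. The polynomial has height $\wt O(\rho/\gamma)$, so its contribution depends on the root mean square of the radii. For Gaussian initialization, the bound on this root mean square is smaller than the bound on the maximum by a factor $\sqrt{2n/\mu}$.

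\paragraph{Equivalence with kernel ridge regression}
The function $2\tau(g)$ dominates the ordinary leverage score on the whole ball of radius $\gamma$ around $g$. Hence no neuron moves faster than $\sqrt{2S/m}\,\|Y-u\|_A$, even after some of its activations flip. This is how leverage scores enter the training phase. Weight decay shrinks $w_r$ without changing its activations, so we measure the movement of $e^{\lambda t}w_r(t)$. This removes the dependence on $d$ and the condition $\lambda\le\wt O(m^{-1/2})$.

\paragraph{Lower bounds}
We place the data in a cap of radius $\theta$. Only about $\theta m$ neurons cut the cap, and each separates the labels by about $\theta/\sqrt m$. This forces $m\gtrsim\theta^{-4}$. We then arrange the points in a high-dimensional grid with checkerboard labels. A typical neuron has correlation $n^{-1+o(1)}$ with these labels, because the Dirichlet kernel has logarithmic $L^1$ norm. This gives the further factor $n^{2-o(1)}$.

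\section{Conclusion}

At constant accuracy, we have determined the worst-case width at which a two-layer ReLU network reproduces NTK ridge regression on its training data, for both initializations. Some questions remain. We do not know the optimal dependence on $\epsilon$, or the optimal width for test predictions. Item 1 of Theorem~\ref{thm:lower} uses $\Lambda_0\le n^{-3}$, so it does not exclude a bound with a smaller power of $n$ and a larger power of $1/\Lambda_0$. Nor does it exclude convergence after time $\Lambda_0^{-3/2}$. Deep networks are not treated here.

\paragraph{Roadmap}
Section~\ref{sec:pre} collects tools. Section~\ref{sec:kernel} proves Theorem~\ref{thm:kernel}, Section~\ref{sec:equiv} proves Theorems~\ref{thm:gauss} and~\ref{thm:lev}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:gd} treats gradient descent and coupled initialization.

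\appendix
\section*{Appendix}

\section{Preliminaries}\label{sec:pre}

\subsection{Probability tools}

We often use $\E_q[\omega^2F]=\E_p[F]$, where $\omega=\sqrt{p/q}$. We also use $\Pr_{w\sim p}[|w^\top x|\le\rho]\le\rho$ for a unit vector $x$.

\begin{lemma}[Matrix Bernstein]\label{lem:bern}
Let $Z_1,\dots,Z_m$ be i.i.d.\ positive semidefinite matrices of order $n'$, with $\|Z_r\|\le B$ and $\|\E Z_r\|\le M$. Let $\bar Z$ be their average, and let $l=\ln(2n'/\delta)$. With probability at least $1-\delta$,
\[
\|\bar Z-\E Z_1\|\le\sqrt{2BMl/m}+Bl/m,\qquad\text{and hence}\qquad\|\bar Z\|\le2M+2Bl/m .
\]
\end{lemma}

This is Theorem 6.1.1 of \cite{t15}, applied with $\|Z_r-\E Z_r\|\le B$ and $\E Z_r^2\preceq B\E Z_r$.

\subsection{Properties of the neural tangent kernel}

Let $\theta_{ij}$ be the angle between $x_i$ and $x_j$. Then $H_{ij}=(\pi-\theta_{ij})\cos\theta_{ij}/(2\pi)$. In particular $\tr H=n/2$, $\Lambda_0\le1/2$, $\mu\le n$ and $\gamma\le\min\{1,\mu\}$. For $i\ne j$, testing $H$ on the difference of two coordinate vectors gives
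\begin{equation}\label{eq:pair}
\Lambda_0\le H_{ii}-H_{ij}=\frac{1-\cos\theta_{ij}}2+\frac{\theta_{ij}\cos\theta_{ij}}{2\pi}\le\frac{\theta_{ij}^2}4+\frac{\theta_{ij}}{2\pi}.
\end{equation}

\begin{lemma}[Few close neighbors]\label{lem:crowd}
For each $i$, at most $2\mu/\gamma$ indices $j$ satisfy $\sin\theta_{ij}<\gamma$.
\end{lemma}
\begin{proof}
This is trivial if $\gamma=\mu/n$. Let $\gamma=\Lambda_0\le1/2$. Each such $x_j$ is within angle $\arcsin\gamma\le\pi\gamma/3$ of $x_i$ or of $-x_i$. Among three such points, two would be within angle $2\pi\gamma/3$ of each other. Then \eqref{eq:pair} would give $\Lambda_0\le\pi^2\gamma^2/9+\gamma/3<\gamma$, a contradiction. So there are at most $2\le2\mu/\gamma$ such indices.
\end{proof}

\begin{lemma}[Mass of the robust leverage function]\label{lem:mass}
We have $\max\{1/2,\,n\Lambda_0/\mu\}\le s_\lambda\le\min\{n,\,n/(2\mu)\}$. The density $p$ is $(2n/\mu)$-admissible. The density $q_*$ is $6s_\lambda$-admissible, and $q_*\le\frac{2n}{\mu s_\lambda}\,p$.
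\end{lemma}
\begin{proof}
Each eigenvalue $h$ of $H$ satisfies $\max\{h/n,\Lambda_0/\mu\}\le h/(h+\lambda)\le\min\{1,h/\mu\}$. Summing gives the first claim. Both terms of $\tau$ are at most $n/\mu$, which gives the second. Finally,
\[
s_\lambda\le\E_p\tau\le s_\lambda+n\gamma/\mu=s_\lambda+\max\{n\Lambda_0/\mu,1\}\le3s_\lambda .
\]
Hence $p\tau\le2q_*\E_p\tau\le6s_\lambda q_*$, and $q_*/p\le\frac12+\frac n{\mu s_\lambda}\le\frac{2n}{\mu s_\lambda}$.
\end{proof}

The next lemma is the familiar Hadamard power argument; compare \cite{os20,psg20}.

\begin{lemma}[Least eigenvalue]\label{lem:eig}
If $n\ge2$ and $\sin\theta_{ij}\ge\varsigma>0$ for all $i\ne j$, then $\Lambda_0\ge c\varsigma/\sqrt{\ln(2n)}$.
\end{lemma}
\begin{proof}
With $t=x_i^\top x_j$ we have $H_{ij}=t/4+t\arcsin(t)/(2\pi)=t/4+\sum_{l\ge1}c_lt^{2l}$, where $c_l\ge c\,l^{-3/2}$. All Hadamard powers of the Gram matrix are positive semidefinite. If $l\ge\varsigma^{-2}\ln(2n)$, the power of order $2l$ has unit diagonal and off-diagonal entries at most $1/(2n)$, so it dominates $I/2$. Now sum $c_l/2$ over these $l$.
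\end{proof}

\section{Kernel approximation under movement}\label{sec:kernel}

In this section we prove Theorem~\ref{thm:kernel}. Admissibility gives
\begin{equation}\label{eq:adm}
\omega_r^2\le2,\qquad\omega_r^2\tau(g_r)\le S,\qquad\omega_r^2N(g_r)\le S\mu .
\end{equation}

\subsection{A decomposition with vanishing moments}

Let $k$ be the least positive even integer with $k!\ge n^2$. Then $k\le CL$, so we may assume $k^4\beta\le1$.

\begin{lemma}\label{lem:moments}
For $0<\rho\le\gamma$ there are functions $h_\rho$ and $\pi_\rho$, supported on $[-\gamma,\gamma]$, with $\one_{[-\rho,\rho]}=h_\rho+\pi_\rho$ and $|\pi_\rho|\le k^2\rho/\gamma$. Moreover, the vector $\mathbf h_\rho(w)=(h_\rho(w^\top x_i))_{i\le n}$ satisfies
\[
\big\|\E_p[\mathbf h_\rho(w)\mathbf h_\rho(w)^\top]\big\|\le3\mu\rho/\gamma .
\]
\end{lemma}
\begin{proof}
Let $\pi_\rho$ be the orthogonal projection, in $L^2[-\gamma,\gamma]$, of $\one_{[-\rho,\rho]}$ onto the polynomials of degree less than $k$. Extend it by zero, and let $h_\rho$ be the remainder. The orthonormal Legendre polynomial of degree $j$ on this interval is bounded by $\sqrt{(2j+1)/(2\gamma)}$. Therefore
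\[
|\pi_\rho|\le\sum_{j<k}\frac{2j+1}{2\gamma}\cdot2\rho=\frac{k^2\rho}\gamma .
\]
Also $\int h_\rho^2\le2\rho$, and so $(\int|h_\rho|)^2\le4\gamma\rho$. The Gaussian density is at most $1/\sqrt{2\pi}$, so $\E_ph_\rho(w^\top x_i)^2\le\rho$. By Cauchy--Schwarz, every entry of the matrix in the statement is at most $\rho$ in absolute value.

Now suppose $\sin\theta_{ij}\ge\gamma$. Given $w^\top x_i$, the variable $w^\top x_j$ has a Gaussian density $\psi$ with standard deviation at least $\gamma$. Fourier inversion gives
\[
\sup|\psi^{(k)}|\le\gamma^{-k-1}(k-1)!!/\sqrt{2\pi}\le\gamma^{-k-1}\sqrt{k!/(2\pi)} .
\]
The function $h_\rho$ is orthogonal to the Taylor polynomial of $\psi$ at $0$ of degree $k-1$. Hence
\[
\big|\E_p[h_\rho(w^\top x_i)h_\rho(w^\top x_j)]\big|
\le\frac{\int|h_\rho|}{\sqrt{2\pi}}\cdot\frac{\int|h_\rho|}{\gamma\sqrt{2\pi\,k!}}\le\frac\rho n,
\]
where the first step uses the Taylor remainder bound $\gamma^k\sup|\psi^{(k)}|/k!$, and the second uses $k!\ge n^2$. By Lemma~\ref{lem:crowd}, each absolute row sum is at most $(2\mu/\gamma+1)\rho\le3\mu\rho/\gamma$.
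\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\mathcal G=\{2^{-j}\beta\gamma:0\le j\le\lceil\frac12\log_2S\rceil\}$, so that $|\mathcal G|\le CL$.

{\bf Two events.} First apply Lemma~\ref{lem:bern} to $\omega_r^2A^{-1/2}\Phi(g_r)\Phi(g_r)^\top A^{-1/2}$, with $B=S$ and $M=1$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:E1}
\|A^{-1/2}(J_0J_0^\top-H)A^{-1/2}\|\le\beta .
\end{equation}
Next apply it to $Z_r=\omega_r^2\sum_{\rho\in\mathcal G}\mathbf h_\rho(g_r)\mathbf h_\rho(g_r)^\top$. For $\rho\in\mathcal G$ we have $|h_\rho|\le2$, so $\|\mathbf h_\rho(g_r)\|^2\le4N(g_r)$. Thus $\|Z_r\|\le4|\mathcal G|S\mu$ by \eqref{eq:adm}, and $\|\E Z_r\|\le6\mu\beta$ by Lemma~\ref{lem:moments}. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:E2}
\|\bar Z\|\le12\mu\beta+CL^2S\mu/m\le13\mu\beta .
\end{equation}
The rest of the proof is deterministic.

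{\bf Bounding $\|J_P-J_0\|$.} Let $P$ be feasible with radii $\rho_r$. Round each $\rho_r$ up to the nearest $\bar\rho_r\in\mathcal G$. Then $\bar\rho_r^2\le4\rho_r^2+\beta^2\gamma^2/S$, so $\sum_r\bar\rho_r^2\le5\beta^2\gamma^2m/S$. Take $V$ with $\|V\|_F=1$, and let $\nu\in\R^m$ be the unit vector with $\nu_r=\|v_r\|$. For every $i$,
\[
|((J_P-J_0)V)_i|\le\frac1{\sqrt m}\sum_r\omega_r\nu_r\one[|g_r^\top x_i|\le\bar\rho_r]=(F_1\nu+F_2\nu)_i ,
\]
where $(F_1)_{ir}=\omega_rh_{\bar\rho_r}(g_r^\top x_i)/\sqrt m$ and $(F_2)_{ir}=\omega_r\pi_{\bar\rho_r}(g_r^\top x_i)/\sqrt m$. Whatever the radii are, $F_1F_1^\top\preceq\bar Z$. Hence $\|F_1\|^2\le13\mu\beta$ by \eqref{eq:E2}. Further,
\[
\|F_2\|_F^2\le\frac{k^4}{m\gamma^2}\sum_r\omega_r^2N(g_r)\bar\rho_r^2\le5k^4\beta^2\mu\le5\mu\beta,
\]
where the first step uses Lemma~\ref{lem:moments}, the second uses \eqref{eq:adm}, and the last uses $k^4\beta\le1$. Therefore $\|J_P-J_0\|\le6\sqrt{\mu\beta}$.

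{\bf Bounding the kernel.} We now have $\|A^{-1/2}(J_P-J_0)\|\le6\sqrt\beta$, and likewise for $P'$. By \eqref{eq:E1}, $\|A^{-1/2}J_0\|\le\sqrt2$. Expanding $J_PJ_{P'}^\top$ around $J_0J_0^\top$ bounds the second norm in the theorem by $\beta+12\sqrt{2\beta}+36\beta$.
\end{proof}

\begin{lemma}[Speed of the neurons]\label{lem:speed}
On the event of Theorem~\ref{thm:kernel}, let $P$ be $\beta$-feasible and let $R\in\R^n$. Then $\|J_P^\top R\|_F\le\sqrt2\,\|R\|_A$, and every column of $J_P^\top R$ has norm at most $\sqrt{2S/m}\,\|R\|_A$.
\end{lemma}
\begin{proof}
The first claim holds because $J_PJ_P^\top\preceq H+A/4\preceq2A$. Column $r$ equals $a_r\omega_r\Phi_r^\top R/\sqrt m$, where $\Phi_r$ has rows $P_{ir}x_i^\top$. Since $\rho_r\le\gamma$, we have $\|\Phi_r-\Phi(g_r)\|_F^2\le N(g_r)$. Hence
\[
\|A^{-1/2}\Phi_r\|\le\|A^{-1/2}\Phi(g_r)\|_F+\sqrt{N(g_r)/\mu}\le\sqrt{2\tau(g_r)},
\]
and \eqref{eq:adm} gives the second claim.
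\end{proof}

\section{Equivalence between regularized training and kernel ridge regression}\label{sec:equiv}

We prove one statement for all admissible densities, and then deduce Theorems~\ref{thm:gauss} and~\ref{thm:lev}. Write $J(t)=J_{P(t)}$, $H(t)=J(t)J(t)^\top$ and $R(t)=Y-u(t)$.

\begin{theorem}\label{thm:master}
Let $q$ be $S$-admissible, let $\delta,L,\beta$ be as in Theorem~\ref{thm:kernel}, and let $T\ge1/\mu$. Suppose
\begin{equation}\label{eq:width}
m\ge\frac{CL^2S\,nT\,e^{2\lambda T}}{\kappa^2\beta^2\gamma^2}.
\end{equation}
Put $\Delta=C\min\{\sqrt\beta,n\beta\}\le1/4$. With probability at least $1-\delta$:
\begin{enumerate}
\item $\|A^{-1/2}(H(t)-H)A^{-1/2}\|\le\Delta$ for all $t\le T$;
\item $\|u(T)-u^*\|\le C\sqrt{nL}\,e^{-(1-\Delta)\mu T}+2\Delta\sqrt n\,\lambda/\mu$;
\item $|u_\test(T)-u^*_\test|\le C\sqrt{nTL}\,\big(\sqrt{\beta(1+\lambda T)}+\kappa e^{-\lambda T}+e^{-\mu T}\big)$.
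\end{enumerate}
\end{theorem}

\subsection{Gradient flow}

Let $j(t)\in\R^{d\times m}$ have columns $a_r\omega_r\one[w_r(t)^\top x_\test\ge0]\,x_\test/\sqrt m$, and let $\K_t=J(t)j(t)$. The first two identities below are those of \cite{lsswy20}.

\begin{lemma}\label{lem:flow}
For every width and almost every $t$,
\begin{gather}
\dot u=H(t)R-\lambda u,\qquad\dot u_\test=\K_t^\top R-\lambda u_\test,\notag\\
\frac{\d}{\d t}\|R\|^2\le-2\|J(t)^\top R\|_F^2-\lambda\|R\|^2+\lambda n.\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac\d{\d t}\sigma(w_r^\top x_i)=P_{ir}\dot w_r^\top x_i$ almost everywhere, whatever value $P_{ir}$ takes at a kink. So $\dot u=J(t)\dot W$, while $J(t)W=u$ by homogeneity. The test point is handled in the same way. Finally, $\dot R=-(H(t)+\lambda I)R+\lambda Y$ and $2R^\top Y\le\|R\|^2+n$.
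\end{proof}

\subsection{Upper bounding initialization perturbation}

Since $nT\ge1$, condition \eqref{eq:width} implies $m\ge CL^2S/(\beta\gamma)^2$.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/2$, we have $\|A^{-1/2}(J_0j(0)-\K)\|\le\beta$, and every $x\in\{x_1,\dots,x_n,x_\test\}$ satisfies
\[
|f(W(0),x)|\le C\kappa\sqrt L,\qquad\frac1m\sum_r\omega_r^2\one[|g_r^\top x|\le\beta\gamma]\le3\beta\gamma .
\]
\end{lemma}
\begin{proof}
Append the row $\one[g_r^\top x_\test\ge0]\,x_\test^\top$ to $A^{-1/2}\Phi(g_r)$, and call the result $\Psi_r$. Apply Lemma~\ref{lem:bern} to $\omega_r^2\Psi_r\Psi_r^\top$, with $B=S+2$ and $M=2$. The off-diagonal block of the deviation is $A^{-1/2}(J_0j(0)-\K)$, which gives the first claim.

The variable $a_r\omega_r\sigma(g_r^\top x)$ is symmetric. Its moment of order $2l$ equals $\E_p[\omega^{2l-2}\sigma(w^\top x)^{2l}]$, which is at most that of $\mathcal N(0,2)$. So $\Pr[|f(W(0),x)|\ge\kappa t]\le2e^{-t^2/4}$.

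The last claim is the scalar case of Lemma~\ref{lem:bern}, with $B=2$ and $M=\beta\gamma$. A union bound completes the proof.
\end{proof}

From now on we work on this event and on the event of Theorem~\ref{thm:kernel}, including \eqref{eq:E1}, taken with failure probability $\delta/2$. In particular, $\|R(0)\|^2\le CnL$.

\subsection{Upper bounding kernel perturbation}

\begin{proof}[Proof of Theorem~\ref{thm:master}, item 1]
Define the continuous nondecreasing radii
\[
\rho_r(t)=\frac1\kappa\int_0^te^{\lambda s}\,\|(J(s)^\top R(s))_r\|\,\d s .
\]
Then $\|e^{\lambda t}w_r(t)/\kappa-g_r\|\le\rho_r(t)$. So $P(t)$ is $\beta$-feasible as long as these radii satisfy \eqref{eq:radii}. Let $t_0\le T$ be the last time at which they do.

On $[0,t_0]$, Theorem~\ref{thm:kernel} gives $H(t)+\lambda I\succeq A/2$. Integrating \eqref{eq:energy} then yields
\begin{equation}\label{eq:intR}
\int_0^{t_0}\|R\|_A^2\,\d t\le2\big(\|R(0)\|^2+\lambda nT\big).
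\end{equation}
Let $\Xi=\int_0^{t_0}e^{\lambda t}\|R\|_A\,\d t$. By Cauchy--Schwarz,
\[
\Xi^2\le e^{2\lambda T}\min\{T,1/\lambda\}\cdot2\big(\|R(0)\|^2+\lambda nT\big)\le CLnTe^{2\lambda T}.
\]
Lemma~\ref{lem:speed} and Minkowski's inequality give
\[
\max_r\rho_r(t_0)\le\sqrt{2S/m}\;\Xi/\kappa,\qquad\Big(\sum_r\rho_r(t_0)^2\Big)^{1/2}\le\sqrt2\,\Xi/\kappa .
\]
By \eqref{eq:width}, both quantities are at most half of their limits in \eqref{eq:radii}. Continuity forces $t_0=T$, and Theorem~\ref{thm:kernel} gives the bound $C\sqrt\beta$.

For the other bound, Lemma~\ref{lem:init} shows that each entry of $H(t)-J_0J_0^\top$ is at most $6\beta\gamma\le6\beta\mu$ in absolute value. Together with \eqref{eq:E1}, this gives the bound $7n\beta$.
\end{proof}

\subsection{Upper bounding $\|u(T)-u^*\|$}

\begin{proof}[Proof of Theorem~\ref{thm:master}, item 2]
Let $E=u-u^*$ and $R^*=Y-u^*=\lambda A^{-1}Y$. Since $HR^*=\lambda u^*$, Lemma~\ref{lem:flow} gives $\dot E=-(H(t)+\lambda I)E+(H(t)-H)R^*$. By item 1,
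\[
\frac12\frac\d{\d t}\|E\|^2\le-\|E\|_A\big((1-\Delta)\|E\|_A-\Delta\|R^*\|_A\big).
\]
Put $E_\infty=\Delta\|R^*\|_A/((1-\Delta)\sqrt\mu)$. Since $\|R^*\|_A\le\lambda\sqrt{n/\mu}$, we have $E_\infty\le2\Delta\sqrt n\,\lambda/\mu$. Whenever $\|E\|>E_\infty$, the inequality $\|E\|_A\ge\sqrt\mu\|E\|$ gives
\[
\frac\d{\d t}\|E\|\le-(1-\Delta)\mu\,(\|E\|-E_\infty).
\]
Hence $\|E(T)\|\le E_\infty+e^{-(1-\Delta)\mu T}\|E(0)\|$. Finally, $\|E(0)\|\le C\sqrt{nL}$.
\end{proof}

\subsection{Upper bounding $|u_\test(T)-u^*_\test|$}

\begin{proof}[Proof of Theorem~\ref{thm:master}, item 3]
We have $\|j(t)\|_F^2\le2$. Since $\rho_r(t)\le\beta\gamma$, Lemma~\ref{lem:init} gives $\|j(t)-j(0)\|_F^2\le3\beta\gamma$. Therefore
\begin{equation}\label{eq:Kt}
\|A^{-1/2}(\K_t-\K)\|\le\sqrt2\,\|A^{-1/2}(J(t)-J_0)\|+\sqrt{3\beta\gamma}\,\|A^{-1/2}J_0\|+\beta\le C\sqrt\beta .
\end{equation}
The kernel matrix of all $n+1$ points is positive semidefinite, so $\K=H^{1/2}\xi$ for some $\xi$ with $\|\xi\|\le1$. Define
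\[
b(t)=\int_0^{T-t}e^{-Hs}\K\,\d s,\qquad\text{so that}\qquad-\dot b=\K-Hb=e^{-H(T-t)}\K .
\]
On an eigenspace of $H$ with eigenvalue $h>0$, the vector $b(t)$ equals $h^{-1/2}(1-e^{-h(T-t)})\xi$. On the null space it vanishes. Hence $b^\top Hb\le1$ and $\|b\|^2\le T-t$. It follows that $e^{-\lambda(T-t)}\|b(t)\|_A\le1$.

Let $\psi=u_\test-b^\top u$ and $\zeta=(\K_t-\K)-(H(t)-H)b$. Lemma~\ref{lem:flow} and the identity $R+u=Y$ give
\[
\dot\psi+\lambda\psi=\zeta^\top R+\K^\top e^{-H(T-t)}Y .
\]
Since $\psi(T)=u_\test(T)$, integration gives
\[
u_\test(T)-u^*_\test=e^{-\lambda T}\psi(0)+\int_0^Te^{-\lambda(T-t)}\zeta^\top R\,\d t-\K^\top A^{-1}e^{-AT}Y .
\]
We bound the three terms in turn. By Lemma~\ref{lem:init}, $|\psi(0)|\le C\kappa\sqrt L(1+\sqrt{nT})\le C\kappa\sqrt{nTL}$. By \eqref{eq:Kt} and item 1, the integrand is at most $C\sqrt\beta\,\|R\|_A$ in absolute value, and $\int_0^T\|R\|_A\,\d t\le C\sqrt{nTL(1+\lambda T)}$ by \eqref{eq:intR}. The last term is at most $\|H^{1/2}A^{-1}\|e^{-\mu T}\sqrt n\le e^{-\mu T}\sqrt{nT}$ in absolute value.
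\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorems~\ref{thm:gauss} and~\ref{thm:lev}]
Take $S=2n/\mu$ for $q=p$, and $S=6s_\lambda$ for $q=q_*$. In both cases $S\le3n/\mu$ and $L\le\ell$. Also $Sn/(\mu\gamma^2)\le6m_1\le6m_0$.

{\bf Item 1.} Let $T=C\ell/\mu$, so that the first term in item 2 of Theorem~\ref{thm:master} is at most $\epsilon/2$. Since $m_0\ge\Lambda_0^{-2}$, the assumptions on $m$ and $\lambda$ give $\lambda T\le1$. Choose $\beta$ so that \eqref{eq:width} is an equality. Then $\beta=\wt O(\sqrt{m_0/m})$. This is at most $cL^{-4}$ by the assumption on $m$, and it is also $\wt O(n/(\Lambda_0^2\sqrt m))$. The second term is therefore
\[
\frac{2\Delta\sqrt n\,\lambda}\mu\le\wt O\Big(\min\{1,n\beta\}\frac{\sqrt n}{\Lambda_0\sqrt m}\Big)
\le\wt O\Big(\min\Big\{\frac{\sqrt n}{\Lambda_0\sqrt m},\frac{n^{5/2}}{\Lambda_0^3m}\Big\}\Big)\le\frac\epsilon2 .
\]

{\bf Item 2.} Let $\epsilon'=c\epsilon/\ell$, $T=\mu^{-1}\ln(1/\epsilon')$ and $\beta=\epsilon'^2/\ell^4$. Then $\Delta\mu T\le1$, so the error is at most $C\epsilon'\sqrt{nL}\le\epsilon\sqrt n$. Since $e^{\lambda T}\le1/\epsilon'$, the right side of \eqref{eq:width} is $\wt O(m_1/\epsilon'^6)$.

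{\bf Item 3.} Let $\epsilon'=c\epsilon\sqrt{\mu/n}/\ell^2$, and define $T$ and $\beta$ from $\epsilon'$ as in item 2. Then $\kappa e^{-\lambda T}=e^{-\mu T}=\epsilon'$. The error is at most $C\sqrt{nL/\mu}\;\epsilon'\ln(1/\epsilon')\le\epsilon$. The right side of \eqref{eq:width} is again $\wt O(m_1/\epsilon'^6)$.
\end{proof}

\section{Lower bounds on the width}\label{sec:lower}

\subsection{Definitions}

Let $z_1,\dots,z_n$ lie in the unit ball of $\R^D$. Let the labels $y_i\in\{\pm1\}$ sum to zero, and let $0<\theta\le c/\sqrt D$. Put
\[
\wt x_i=(1,\theta z_i),\qquad x_i=\wt x_i/\|\wt x_i\|,\qquad\wt y_i=y_i\|\wt x_i\|/n .
\]
Then $\|\wt x_i\|\le\sqrt2$, $\|\wt y\|\le\sqrt{2/n}$ and $\wt y^\top Y\ge1$. For a neuron $(b,h)\in\R\times\R^D$, define
\[
\Gamma(b,h)=\frac1n\sum_iy_i\sigma(b+\theta h^\top z_i),\qquad
M(h)=\sup_{b\in\R}\Big|\frac1n\sum_iy_i\sigma(b+h^\top z_i)\Big| .
\]
By homogeneity, $\wt y^\top u(t)=m^{-1/2}\sum_ra_r\omega_r\Gamma(w_r(t))$ and $|\Gamma(b,h)|\le\theta M(h)$. The function $\Gamma$ is $\theta$-Lipschitz in $h$. Because the labels sum to zero, $M(h)\le\|h\|$, and $\Gamma(\cdot,h)$ is constant on each of the rays $b\ge\theta\|h\|$ and $b\le-\theta\|h\|$. Finally, let
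\[
\bar M=\E_{h\sim\mathcal N(0,I_D)}[M(h)(1+\|h\|)]\le2D .
\]

\subsection{Upper bounding the correlation with the labels}

\begin{lemma}\label{lem:slow}
Let $p/2\le q\le Up$, $\kappa\in(0,1]$ and $B\ge1$. With probability at least $0.9$, for all $t$ with $n\min\{t,1/\lambda\}\le B$,
\[
|\wt y^\top u(t)|\le C\theta D\sqrt B\,\ln(1/\theta)+C\theta^2\bar M\sqrt{Um}.
\]
\end{lemma}
\begin{proof}
Write $g_r=(b_r,h_r)$, $M_r=M(h_r)$ and $\phi_r=\max\{|b_r|-\theta\|h_r\|,0\}$. If $\phi_r>0$, then every $g_r^\top\wt x_i$ has the sign of $b_r$ and has absolute value at least $\phi_r$.

{\bf Step 1: the initialization.} Under $p$ and conditionally on $h_r$, we have $\Pr[\phi_r\le\theta]\le\theta(1+\|h_r\|)$, and $\phi_r$ has density at most $1$ on $(0,\infty)$. For $F\ge0$ we have $\E_q[\omega F]\le\sqrt U\E_pF$ and $\E_q[\omega F]\le(\E_pF^2)^{1/2}$. We use Markov's inequality, applied to the second moments in the first two bounds below. With probability at least $0.95$,
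\begin{gather}
\|u(0)\|^2\le Cn,\qquad\Big|\frac1{\sqrt m}\sum_ra_r\omega_r\Gamma(g_r)\Big|\le C\theta\sqrt D,\qquad\frac1m\sum_r\omega_rM_r\le C\sqrt D,\label{eq:mk1}\\
\frac1m\sum_{\phi_r\le\theta}\omega_rM_r\le C\sqrt U\,\theta\bar M,\qquad
\frac1m\sum_{\phi_r>\theta}\frac{\omega_r^2M_r}{\phi_r}\le C\bar M\ln(1/\theta).\label{eq:mk2}
\end{gather}
Let $I=\{r:b_r>0,\ \phi_r\ge1\}$. The variable $\omega_r^2\one[r\in I]$ has mean at least $1/10$ and variance at most $2$. If $m\ge10^5$, Chebyshev's inequality shows that with probability at least $0.99$,
\begin{equation}\label{eq:I}
\sum_{r\in I}\omega_r^2\ge m/20 .
\end{equation}
These events do not depend on $t$. Assume that they hold, fix $t$, and put $\alpha=\kappa e^{-\lambda t}\le1$.

{\bf Step 2: the total movement.} For $s\le t$, write $w_r(s)=\kappa e^{-\lambda s}g_r+v_r(s)$, so that $V(s)=\int_0^se^{-\lambda(s-s')}J(s')^\top R(s')\,\d s'$. Multiply \eqref{eq:energy} by $e^{\lambda s'}$ and integrate to get
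\[
2\int_0^se^{-\lambda(s-s')}\|J(s')^\top R(s')\|_F^2\,\d s'\le\|R(0)\|^2+n\le Cn .
\]
By Cauchy--Schwarz, $\|V(s)\|_F^2\le Cn\min\{s,1/\lambda\}\le C_1B$ for an absolute constant $C_1$.

{\bf Step 3: reduction to the neurons that reach the data.} Let $\mathcal B=\{r:\|v_r(t)\|>\alpha\phi_r\}$. Move from $\alpha g_r$ to $w_r(t)$ by changing first $b$ and then $h$. The first change alters $\Gamma$ by at most $2\alpha\theta M_r$, and does not alter it if $r\notin\mathcal B$. The second alters $\Gamma$ by at most $\theta\|v_r(t)\|$. By \eqref{eq:mk1}, Step 2 and $\omega_r^2\le2$,
\begin{equation}\label{eq:reduce}
|\wt y^\top u(t)|\le C\theta\sqrt D+C\theta\sqrt B+2\theta\Sigma,\qquad\text{where }\Sigma=\frac\alpha{\sqrt m}\sum_{r\in\mathcal B}\omega_rM_r .
\end{equation}
Let $C_2$ be a large constant. If $\alpha\sqrt m\le C_2\sqrt B$, then $\Sigma\le C\sqrt{BD}$ by \eqref{eq:mk1}, and the lemma follows. So assume $\alpha\sqrt m>C_2\sqrt B$. Then $m\ge10^5$, and $Z:=\sqrt{20C_1B/m}\le\alpha/4$.

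{\bf Step 4: neurons far from the data move together.} A neuron with $\phi_r>0$ and $b_r<0$ is inactive on all the data. It only shrinks, so $v_r\equiv0$ and $r\notin\mathcal B$. A neuron with $\phi_r>0$ and $b_r>0$ starts in the open cone where all the data are active. While it stays there,
\[
v_r(s)=a_r\omega_r\zeta(s),\qquad\zeta(s)=\frac1{\sqrt m}\int_0^se^{-\lambda(s-s')}\sum_iR_i(s')x_i\,\d s' .
\]
During this period $w_r(s)^\top\wt x_i\ge\alpha\phi_r-\sqrt2\,\omega_r\|\zeta(s)\|$, so the neuron cannot leave the cone while the right side is positive.

In particular, no neuron of $I$ leaves while $\|\zeta\|<\alpha/2$. As long as none has left, \eqref{eq:I} and Step 2 give $\|\zeta(s)\|\le Z\le\alpha/4$. By continuity, $\|\zeta\|\le Z$ on all of $[0,t]$.

Consequently, every neuron with $\alpha\phi_r>\sqrt2\,\omega_rZ$ satisfies $\|v_r(t)\|\le\omega_rZ\le\alpha\phi_r$. So each $r\in\mathcal B$ has $\alpha\phi_r\le\sqrt2\,\omega_rZ$. Therefore
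\[
\Sigma\le\frac1{\sqrt m}\sum_{\phi_r\le\theta}\omega_rM_r+\frac{\sqrt2Z}{\sqrt m}\sum_{\phi_r>\theta}\frac{\omega_r^2M_r}{\phi_r}
\le C\theta\bar M\sqrt{Um}+C\bar M\sqrt B\,\ln(1/\theta),
\]
where the second step uses \eqref{eq:mk2}. Insert this into \eqref{eq:reduce} and use $\bar M\le2D$ in the last term.
\end{proof}

\subsection{A grid that typical neurons cannot see}

\begin{lemma}\label{lem:grid}
Let $D\ge2$, $Q=2^D$ and $n=Q^D$. For $i\in\{0,\dots,Q-1\}^D$, let $z_i=i/(Q\sqrt D)$ and $y_i=(-1)^{i_1+\dots+i_D}$. Then $\bar M\le(CD)^D/n$.
\end{lemma}
\begin{proof}
Since $Q$ is even and $D\ge2$, we have $\sum_iy_i=0$ and $\sum_iy_iz_i=0$. Let $\mathbf i=\sqrt{-1}$ and $F(t)=\sum_{l=0}^{Q-1}(-1)^le^{\mathbf ilt}$. The identity
$\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\xi^{-2}(1-\cos\xi t)\,\d\xi$ gives
\begin{equation}\label{eq:fourier}
nM(h)\le\frac1\pi\int_0^\infty\Big|\sum_iy_ie^{\mathbf i\xi h^\top z_i}\Big|\frac{\d\xi}{\xi^2}
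=\frac1\pi\int_0^\infty\prod_{l=1}^D\Big|F\Big(\frac{\xi h_l}{Q\sqrt D}\Big)\Big|\frac{\d\xi}{\xi^2}.
\end{equation}
For Gaussian $h$ the $D$ factors are independent. Call their common mean $\chi(\xi)$.

Since $F(0)=0$, we have $|F(t)|\le\min\{Q,Q^2|t|\}$. Hence $\chi(\xi)\le Q\min\{1,\xi\}$.

We also have $|F(t)|\le\min\{Q,1/|\cos(t/2)|\}$. So $|F|\le\sqrt2$ on $[-\pi/2,\pi/2]$, and the integral of $|F|$ over any interval of length $\pi/2$ is at most $C\ln Q$. Any centered Gaussian density $\psi$ decreases on $[0,\infty)$, so $\frac\pi2\sum_{l\ge1}\psi(l\pi/2)\le\frac12$. Summing over the intervals $\pm[l\pi/2,(l+1)\pi/2]$ with $l\ge1$ gives $\chi(\xi)\le C\ln Q\le CD$ for all $\xi$.

In \eqref{eq:fourier}, use the first bound for two factors and the second bound for the others. This gives $n\E M\le Q^2(CD)^{D-2}\le(CD)^D$. Finally, $M$ is positively homogeneous, and $\|h\|$ is independent of $h/\|h\|$. So $\E[M\|h\|]=\E[M]\cdot D/\E\|h\|\le C\sqrt D\,\E M$.
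\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both items we show that $\wt y^\top u^*\ge1/8$, and that each of the two terms in Lemma~\ref{lem:slow} is at most $1/32$. Then $\|u(t)-u^*\|\ge1/(16\|\wt y\|)\ge\sqrt n/25$. The second term is at most $1/32$ as soon as
\begin{equation}\label{eq:msmall}
m\le\frac{c}{U\theta^4\bar M^2}.
\end{equation}
For $q=p$ we take $U=1$. For $q=q_*$, Lemma~\ref{lem:mass} allows $U=\min\{2/\Lambda_0,\,4n/\lambda\}$.

{\bf Item 1.} Use the grid of Lemma~\ref{lem:grid}, so that $\bar M\le n^{-1+o(1)}$. The parallelogram spanned by $\wt x_i$ and $\wt x_j$ has area at least $\theta\|z_i-z_j\|$. Hence $\sin\theta_{ij}\ge\theta/(2Q\sqrt D)$ for $i\ne j$, and Lemma~\ref{lem:eig} gives $\Lambda_0\ge\theta n^{-o(1)}$. Every point is within angle $\theta$ of the point with $z_i=0$, so \eqref{eq:pair} gives $\Lambda_0\le\theta$. The stated bounds on $m$ therefore imply \eqref{eq:msmall}.

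Take $B=n\Lambda_0^{-3/2}$. The first term in Lemma~\ref{lem:slow} is at most $n^{1/2+o(1)}\theta^{1/4}\ln(1/\theta)\le n^{-1/4+o(1)}$, because $\theta\le n^{-3}$. Finally, $\|Y-u^*\|\le\sqrt n\,\lambda/\mu\le\sqrt n/2$, so $\wt y^\top u^*\ge1-1/\sqrt2\ge1/8$.

{\bf Item 2.} Take $D=1$ and $\theta=\lambda/n$. Let $z_i=y_i$, with half of the labels of each sign. There are two distinct points, at angle $2\arctan\theta$. So $H$ has rank two and $s_\lambda\le2$. By the identity in \eqref{eq:pair}, $Y$ is an eigenvector of $H$ with eigenvalue $(1+O(\theta))\,n\theta/(2\pi)\ge\lambda/7$. Hence $u^*$ is a multiple of $Y$ with coefficient at least $1/8$, and $\wt y^\top u^*\ge1/8$.

The choice $B=n/\lambda=1/\theta$ covers all $t\ge0$. The first term in Lemma~\ref{lem:slow} is then $C\sqrt\theta\ln(1/\theta)\le1/32$. Since $\bar M\le2$, the stated bounds on $m$ imply \eqref{eq:msmall}.
\end{proof}

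\section{Extension to gradient descent and coupled initialization}\label{sec:gd}

Let $\lambda=0$, so that $A=H$ and $\gamma=\mu=\Lambda_0$. Gradient descent is the iteration $W_{t+1}=W_t+\eta J_{P_t}^\top R_t$, where $R_t$ is the residual and $P_t$ is the activation pattern at $W_t$. In the \emph{coupled initialization} of \cite{mosw22}, one draws $m/2$ independent vectors and uses each of them twice, with opposite signs $a_r$.

\begin{theorem}\label{thm:gd}
Let $q$ be $S$-admissible, let $L=\ln(4nS/\delta)$, and let $0<\eta\le1/(4\|H\|)$. Use either independent initialization with $\kappa\le1$, or coupled initialization with any $\kappa>0$. Suppose that $m\ge CL^{10}S$ and $\kappa^2m\ge CL^9Sn/\Lambda_0^3$. Then, with probability at least $1-\delta$,
\[
\|R_t\|^2\le(1-\eta\Lambda_0)^t\|R_0\|^2\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
Take $\beta=cL^{-4}$. Theorem~\ref{thm:kernel} also holds for coupled initialization, since the averages in \eqref{eq:E1} and \eqref{eq:E2} are then averages of $m/2$ independent terms. We may also assume $\|R_0\|^2\le CnL$. This follows from the tail bound in the proof of Lemma~\ref{lem:init} in the independent case, and from $R_0=Y$ in the coupled case.

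Let $\rho_r^{(t)}=\kappa^{-1}\sum_{s<t}\|w_{r,s+1}-w_{r,s}\|$. We prove by induction on $t$ that these radii satisfy \eqref{eq:radii}, and that
\begin{equation}\label{eq:descent}
\|R_{s+1}\|^2\le\|R_s\|^2-\eta\|R_s\|_H^2\qquad\text{for all }s<t .
\end{equation}
Both claims are trivial for $t=0$. Assume them for $t$.

By \eqref{eq:descent}, $\|R_s\|-\|R_{s+1}\|\ge\frac12\eta\sqrt{\Lambda_0}\,\|R_s\|_H$ for $s<t$. The bound on $\eta$ gives $\eta\|R_t\|_H\le\|R_0\|/\sqrt{\Lambda_0}$. Hence
\[
\Xi:=\eta\sum_{s\le t}\|R_s\|_H\le3\|R_0\|/\sqrt{\Lambda_0}.
\]
The patterns $P_0,\dots,P_t$ are feasible. So Lemma~\ref{lem:speed} gives $\max_r\rho_r^{(t+1)}\le\sqrt{2S/m}\,\Xi/\kappa$ and $\|\rho^{(t+1)}\|\le\sqrt2\,\Xi/\kappa$. The assumption on $\kappa^2m$ now yields \eqref{eq:radii} for $t+1$.

Let $\bar P$ be the average of the activation patterns along the segment from $W_t$ to $W_{t+1}$. It is feasible with radii $\rho^{(t+1)}$, and $R_{t+1}=R_t-\eta J_{\bar P}J_{P_t}^\top R_t$. By Theorem~\ref{thm:kernel},
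\[
\|R_{t+1}\|^2\le\|R_t\|^2-\tfrac32\eta\|R_t\|_H^2+\tfrac{25}{16}\eta^2\|H\|\,\|R_t\|_H^2\le\|R_t\|^2-\eta\|R_t\|_H^2 .
\]
This completes the induction. The theorem follows from $\|R_t\|_H^2\ge\Lambda_0\|R_t\|^2$.
\end{proof}

\begin{remark}
For $\kappa=1$, the width is $\wt O(n^2/\Lambda_0^4)$ with $q=p$ and $\wt O(n^2/\Lambda_0^3)$ with $q=q_*$. The unnormalized network of \cite{mosw22} is the coupled case with $q=p$ and $\kappa=\sqrt m$, run with step size $\eta/m$ in their coordinates. For that network, width $\wt O(n/\Lambda_0^2)$ suffices.
\end{remark}

\end{document}
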